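\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Otl}{\tilde{O}}
\newcommand{\Htl}{\tilde{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\topc}{top}
\newcommand{\Trim}{\textnormal{\textsc{Trim}}}
\newcommand{\Grow}{\textnormal{\textsc{Grow}}}
\newcommand{\Plain}{\textnormal{\textsc{PlainStep}}}
\newcommand{\Guarded}{\textnormal{\textsc{GuardedStep}}}
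\newcommand{\Sparsify}{\textnormal{\textsc{Sparsify}}}

\title{Spectral Sparsification of Directed Hypergraphs\\
to $O(n^2/\eps^2)$ Hyperarcs in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oko, Sakaue, and Tanigawa showed that a weighted directed hypergraph with $n$ vertices, $m$ hyperarcs, and rank $r$ has an $\eps$-spectral sparsifier of size $O(n^2\log^3(n/\eps)/\eps^2)$, computable in $O(mr^2)$ time. Later work lowered the size to $O(n^2\log n/\eps^2)$, but the time remained quadratic in the rank. We improve both bounds with one randomized algorithm. Suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. For every fixed $\delta>0$, we compute a sparsifier with $O(n^2/\eps^2)$ hyperarcs in $\Otl(m(\min\{r^2,n^{\omega-1}\}+n^\delta))$ arithmetic operations. For unrestricted rank, this replaces $O(mn^2)$ by $\Otl(mn^{1.26})$. If an additive $\poly(n/\eps)$ term is allowed, the time drops to $O(mn^{1+\gamma})$ for every fixed $\gamma>0$. Up to such additive terms and a logarithmic factor, we also give reductions in both directions between sparsification and a Boolean matrix product, for every rank. The size is optimal up to a constant factor for $n^{-1/2}\le\eps\le1/2$.
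\end{abstract}

\section{Introduction}

A sparsifier replaces a large network by a small reweighted part of it, on which later computations can be run. Two quantities decide whether this pays off: the size of the sparsifier and the time spent on finding it. For undirected graphs, both are nearly linear~\cite{BK96,ST11}, and the size can be brought down to $O(n/\eps^2)$~\cite{BSS12}. We study the two quantities for directed hypergraphs.

Let $H=(V,F,z)$ be a \emph{directed hypergraph} with $n=|V|$ and $m=|F|$. Every \emph{hyperarc} $f\in F$ has a non-empty tail $t(f)\subseteq V$, a non-empty head $h(f)\subseteq V$, and a weight $z_f>0$. The \emph{rank} is $r=\max_f(|t(f)|+|h(f)|)$, so the input has size $O(mr)$. The \emph{energy} of $x\in\R^V$ is
\[
Q_H(x)=\sum_{f\in F}z_f\max_{u\in t(f),\,v\in h(f)}(x_u-x_v)_+^2 .
\]
On $\{0,1\}^V$ this is the directed cut function. A reweighted sub-hypergraph $\Htl$ is an \emph{$\eps$-spectral sparsifier} of $H$ if $|Q_{\Htl}(x)-Q_H(x)|\le\eps Q_H(x)$ for every $x\in\R^V$. It is an \emph{$\eps$-cut sparsifier} if this holds on $\{0,1\}^V$.

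After the bounds of Soma and Yoshida~\cite{SY19} and Kapralov et al.~\cite{KKTY21}, Oko, Sakaue, and Tanigawa~\cite{OST23} obtained $O(n^2\log^3(n/\eps)/\eps^2)$ hyperarcs in $O(mr^2)$ time. Khanna, Putterman, and Sudan~\cite{KPS24} lifted $H$ to an undirected hypergraph on the ordered pairs of vertices, which gives size $O(n^2\log n\log r/\eps^2)$. Liu and Zhang~\cite{LZ26} then removed the $\log r$ factor. See Table~\ref{tab}.

All of these methods expand a hyperarc $f$ into the pairs $t(f)\times h(f)$. Their running time can therefore exceed the input size by a factor of order $r$, and $r$ can be of order $n$. Bao et al.~\cite[Section~1.4]{BCCHZ26} ask, for cuts, whether nearly linear time is possible. We address the following question: \emph{can a sparsifier of optimal size be found without enumerating the pairs of every hyperarc?}

\subsection{Main Results and Idea}

Throughout, $\omega>2$ is a constant such that two $n\times n$ real matrices can be multiplied in $O(n^\omega)$ operations. Any $\omega>9/4$ will do (Proposition~\ref{prop:mm}). Running times count unit-cost arithmetic operations, and $\Otl$ hides factors polynomial in $\log(n/\eps)$.

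\begin{table}[tb]
\centering
\caption{Spectral sparsification of directed hypergraphs. As in~\cite{OST23}, the last column ignores additive $\poly(n/\eps)$ terms. The times for~\cite{KPS24,LZ26} are those of running the algorithm of~\cite{JLS23} on the lift. The constant $\gamma>0$ is arbitrary.}\label{tab}
\medskip
\begin{tabular}{ccc}\toprule
Method & Bound & Time complexity\\\midrule
Soma and Yoshida~\cite{SY19} & $O(n^3\log n/\eps^2)$ & $O(mr^2)$\\
Kapralov et al.~\cite{KKTY21} (unweighted) & $O(n^2r^3\log^2n/\eps^2)$ & $O(mr^2)$\\
Oko et al.~\cite{OST23} & $O(n^2\log^3(n/\eps)/\eps^2)$ & $O(mr^2)$\\
Khanna et al.~\cite{KPS24} & $O(n^2\log n\log r/\eps^2)$ & $\Otl(mr^2)$\\
Liu and Zhang~\cite{LZ26} & $O(n^2\log n/\eps^2)$ & $\Otl(mr^2)$\\
This paper & $O(n^2/\eps^2)$ & $O(m\min\{r^2,n^{1+\gamma}\})$\\\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Let $H$ be a directed hypergraph with $n$ vertices, $m$ hyperarcs, and rank $r$, and put $\tau=\min\{r^2,n^{\omega-1}\}$. For any $\eps\in(0,1)$ and $\delta\in(0,1]$, Algorithm~\ref{alg:main} runs in time
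\[
O(m\tau)+\Otl\bigl((\tau+n^\delta)\,n^2/\eps^2\bigr).
\]
With probability $1-O(1/n)$, it returns an $\eps$-spectral sparsifier of $H$ with $O(n^2/(\delta\eps^2))$ hyperarcs. The hidden constants do not depend on $\delta$.
\end{theorem}

An input with $m\le n^2/\eps^2$ is returned unchanged, so the time is always $\Otl(m(\tau+n^\delta))$. Taking $\omega=2.26$ and $\delta=1$ gives $O(n^2/\eps^2)$ hyperarcs in $\Otl(mn^{1.26})$ time for every rank. The first term of the theorem, which never exceeds $O(mr^2)$, dominates once $m$ exceeds $n^{2+\delta}/\eps^2$ by a polylogarithmic factor. On sparser inputs of small rank, our bound can exceed $mr^2$ by a factor $\Otl(n^\delta)$. There one may take $\delta=\log\log n/\log n$, which gives time $\Otl(m\tau)$ and size $O(n^2\log n/(\eps^2\log\log n))$.

It is natural to ask how small the cost per hyperarc can be. Let $C(F)=\bigcup_{f\in F}t(f)\times h(f)$. This set is the Boolean product of the $n\times m$ incidence matrix of the tails and the $m\times n$ incidence matrix of the heads. Our second result shows that the cost of sparsification is governed by this product.

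\begin{theorem}\label{thm:equiv}
Let $\rho=\rho(n,r)\ge r$, and consider directed hypergraphs of rank at most $r$.
\begin{enumerate}
\item[(a)] Suppose that, on $n$ vertices, $C(F)$ can be computed deterministically in $O(m\rho)+\poly(n)$ time. Then an $\eps$-spectral sparsifier with $O(n^2/\eps^2)$ hyperarcs can be computed in $O(m(\rho+\log m))+\poly(n/\eps)$ time, with probability $1-O(1/n)$.
\item[(b)] Suppose that, on $2n$ vertices, a $\frac12$-cut sparsifier with $\poly(n)$ hyperarcs can be computed in $O(m\rho)+\poly(n)$ time. Then, on $n$ vertices, $C(F)$ can be computed in $O(m\rho)+\poly(n)$ time, with the same success probability.
\end{enumerate}
\end{theorem}

Since $\log m=O(r\log n)$, the two directions differ by at most a factor $O(\log n)$. Rectangular matrix multiplication now gives the last row of Table~\ref{tab}.

\begin{corollary}\label{cor:rect}
For every fixed $\gamma>0$, an $\eps$-spectral sparsifier with $O(n^2/\eps^2)$ hyperarcs can be computed in $O(m\min\{r^2,n^{1+\gamma}\})+\poly(n/\eps)$ time, with probability $1-O(1/n)$. The degree of the polynomial depends on $\gamma$.
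\end{corollary}

If the hyperarcs have $\Omega(n)$ vertices on average, the leading term is within a factor $O(n^\gamma)$ of the input size. We do not improve on $mr^2$ for $r\le\sqrt n$. By Theorem~\ref{thm:equiv}(b), that would require a faster algorithm for the corresponding sparse Boolean product.

Our starting point is the scheme of~\cite{OST23}, which goes back to Koutis and Xu~\cite{KX16}: keep a \emph{coreset} of heavy hyperarcs, halve the rest at random, and repeat. We compute the coreset by matrix products. To remove the last logarithm from the size, we change the final iterations. The coins are tossed one at a time, and a list of partial sums is watched; when a sum becomes too large, its remaining hyperarcs are kept as they are. This device is due to Beck~\cite{Beck91}. Our main technical work is to show that $\Otl(n^{2+\delta})$ sums suffice, and to find them without expanding the hyperarcs. Section~\ref{sec:overview} gives an outline.

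\subsection{Additional Results}

The lower bound proved in~\cite{OST23} is $\Omega(n^2/\eps)$. For completeness, we record that a standard discrepancy argument matches the size in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
For $n^{-1/2}\le\eps\le1/2$, there is a directed hypergraph with $2n$ vertices and rank three, all of whose $\eps$-cut sparsifiers have $\Omega(n^2/\eps^2)$ hyperarcs.
\end{proposition}

\subsection{Related Work}

Sparsifiers of linear size have been obtained by repeated partial coloring for graphs~\cite{RR20} and for $\ell_1$ norms~\cite{RR26}, and our final iterations follow that pattern. For cuts, Bao et al.~\cite{BCCHZ26} obtain size $O(n^2\log n/\eps^2)$ for arbitrary sums of nonnegative submodular functions. Forster, Goranci, and Momeni~\cite{FGM25} maintain directed spectral sparsifiers dynamically, with an update time that is quadratic in $r$.

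Several ingredients of our proof have classical models. Working with sets of ordered pairs is the viewpoint of~\cite{KPS24}. Checking only connected sets of logarithmic size appears in the work of Bilu and Linial on lifts~\cite{BL06}. Our splitting procedure is a variant of the strong components of Bencz\'ur and Karger~\cite{BK96}. Our counting lemma bounds the number of objects by generating each of them with noticeable probability, as in Karger's cut counting~\cite{Karger93}. It combines a reliability estimate in the spirit of Lomonosov and Polesskii~\cite{LP72} with a container argument in the spirit of Kleitman and Winston~\cite{KW82}. Finally, testing blocks by a matrix product and charging direct scans to progress is a familiar technique in fine-grained complexity; see~\cite{VW18}.

\section{Preliminaries}

We assume $n\ge2$ and put $N=n^2$. Since $F$ is a set, $m\le4^n$. We work on a real RAM, on which arithmetic, comparisons, logarithms, rounding, and biased coin tosses take unit time. For a vector $w$ and a set $X$ of indices, $w(X)$ is the sum of the entries in $X$.

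A \emph{pair} is an element of $V\times V$. Let $C(f)=t(f)\times h(f)$; we say that $f$ \emph{contains} the pairs in $C(f)$. For $F'\subseteq F$ and a set $S$ of pairs, let
\[
F'(S)=\{f\in F': C(f)\cap S\ne\emptyset\}.
\]
It is enough to preserve the weights of the sets $F(S)$.

\begin{lemma}\label{lem:layer}
Let $\Htl$ be obtained from $H$ by changing the weights to $\tilde z\ge0$. If $|\tilde z(F(S))-z(F(S))|\le\eta\, z(F(S))$ for every $S\subseteq V\times V$, then $\Htl$ is an $\eta$-spectral sparsifier of $H$.
\end{lemma}
\begin{proof}
Let $S_\xi=\{(u,v):(x_u-x_v)_+^2>\xi\}$. Then $Q_H(x)=\int_0^\infty z(F(S_\xi))\,d\xi$, and likewise for $\Htl$.
\end{proof}

We use the following known results.

\begin{proposition}[Azuma and Chernoff bounds; see~\cite{AS16}]\label{prop:conc}
If $X_1,\dots,X_l$ are martingale differences with $|X_i|\le b_i$, then $\Pr[|\sum_iX_i|\ge\theta]\le2\exp(-\theta^2/(2\sum_ib_i^2))$ for $\theta>0$. If $X$ is a sum of independent random variables in $[0,b]$, $\mu\ge\mathbb{E}X$, and $\eta\in[0,1]$, then $\Pr[|X-\mathbb{E}X|>\eta\mu]\le2\exp(-\eta^2\mu/(3b))$.
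\end{proposition}

\begin{proposition}[\cite{OAI26,Uzn26,ABZ26}]\label{prop:mm}
For every fixed integer $k\ge1$ and every $\gamma>1/(4k)$, an $n\times n^k$ real matrix can be multiplied by an $n^k\times n$ real matrix in $O(n^{k+1+\gamma})$ operations.
\end{proposition}

Proposition~\ref{prop:mm} is used only for the numerical value of $\omega$ and for Corollary~\ref{cor:rect}.

\section{Technical Overview}\label{sec:overview}

One iteration gives each hyperarc a sign $\sigma_f\in\{-1,0,1\}$ and replaces $z_f$ by $(1+\sigma_f)z_f$. Suppose for now that all weights are one, and let $\lambda$ be a small constant times $m/N$. The coreset reserves $\lambda$ private hyperarcs for every relevant pair, so that $|F(S)|\ge\lambda|S|$ for a set $S$ of such pairs. It therefore suffices to find signs, most of them nonzero, with
\[
|\sigma(F(S))|=O\bigl(\sqrt\lambda\cdot(|F(S)|/\lambda+|S|)\bigr)\qquad\text{for all }S.
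\]
Independent signs miss this bound by a factor $\sqrt{\log n}$, because naming a pair takes $\log N$ bits. The loss is real: among $N$ disjoint groups of $\lambda\gg\log N$ independent signs, some group is likely to deviate by about $\sqrt{\lambda\log N}$.

We remove the loss in three steps. First, we \emph{trim} $O(\lambda N)$ hyperarcs, that is, we give them sign zero and delete some of their pairs in the analysis. Afterwards the reciprocal degrees of the pairs in any hyperarc sum to $O(1/\lambda)$, where degrees below $\lambda$ count as $\lambda$. Second, we show that such a set system has few well-connected sets of pairs. The number of those that contain a given pair and have \emph{mass} $|F(A)|/\lambda+|A|\le s$ is $\exp(O(s))$, independently of $N$ and $r$. Third, we split any $S$ into well-connected sets, at a geometric sequence of connectivity thresholds. This expresses the indicator vector of $F(S)$ by the indicator vectors of the final pieces and by corrections for their overlaps. The norms of the corrections decrease geometrically.

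The union bound now pays $\log N$ once per piece, and pieces of mass $\Omega(\delta\log N)$ can afford this. There are only $N^{1+O(\delta)}$ smaller pieces. We list them and control them directly while tossing the coins.

For the running time, trimming is carried out fractionally in $O(\log m)$ rounds, each of which consists of matrix products. Only pairs of degree $\Otl(\lambda)$ can belong to a small piece. Their incidences, $\Otl(m)$ in total, are the only ones that need to be written down. General weights are split into dyadic classes. A pair may occur in many classes, so we give it a \emph{price} that grows geometrically as the class becomes lighter. A higher price means that the pair causes less trimming and is allowed more error.

\section{Spectral Sparsification of Directed Hypergraphs}

Section~\ref{sec:alg} describes the algorithm and states the lemmas behind it. Section~\ref{sec:one} analyzes one iteration. The size and error in Theorem~\ref{thm:main} are proved in Section~\ref{sec:thm}, and the running time in Section~\ref{sec:time}.

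\subsection{Algorithm Description}\label{sec:alg}

We first describe one iteration. Its input is a directed hypergraph $H=(V,F,z)$ with $m$ hyperarcs and an integer $\lambda$ with $2\le\lambda\le m/(80N)$.

\begin{definition}[\cite{OST23}]
A \emph{$\lambda$-coreset} is a disjoint union $K=\bigcup_{e\in V\times V}K_e\subseteq F$ with the following properties. Each $K_e$ consists of at most $\lambda$ hyperarcs that contain $e$. If some $f\notin K$ contains $e$, then $|K_e|=\lambda$ and every member of $K_e$ has weight at least $z_f$.
\end{definition}

\begin{lemma}\label{lem:coreset}
A $\lambda$-coreset can be computed in $O(m\tau)$ time.
\end{lemma}
\begin{proof}
For the bound $O(mr^2)$ we follow~\cite{OST23}. List the hyperarcs containing each pair. Then let each pair in turn take its $\lambda$ heaviest hyperarcs not yet taken, or all of them if there are fewer, by linear-time selection.

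For the bound $O(mn^{\omega-1})$, call $e$ \emph{saturated} if $|K_e|=\lambda$. Scan $F$ in order of nonincreasing weight. If the current hyperarc contains an unsaturated pair, add it to $K_e$ for one such pair $e$. We call this the \emph{greedy scan}. A hyperarc is left out only if all its pairs were saturated by earlier hyperarcs, so the result is a coreset.

Sorting takes $O(m\log m)=O(mn)$ time. Cut the sorted list into blocks of at most $n$ hyperarcs. At the start of a block, one matrix product gives
\[
Y[f,u]=|\{v\in h(f):(u,v)\text{ is unsaturated}\}|
\]
for all $f$ in the block and $u\in V$. With this table, we find an unsaturated pair in $C(f)$, or see that there is none, in $O(n)$ time. When $(u,v)$ becomes saturated, we correct column $u$ of $Y$ in $O(n)$ time. This happens at most $N\le m$ times overall. The total is $O((m/n)n^\omega+mn)$.
\end{proof}

\paragraph{Weight classes.}
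Fix a coreset $K$. For a saturated pair $e$, let $\topc(e)=\lceil\log_2\min_{f\in K_e}z_f\rceil$. For $i\in\mathbb{Z}$, define
\begin{gather*}
F_i=\{f\in F\setminus K:2^{i-1}<z_f\le2^i\},\qquad P_i=\{e\text{ saturated}:\topc(e)\ge i\},\\
p_i(e)=2^{(\topc(e)-i)/2}\qquad(e\in P_i).
\end{gather*}
We only consider classes $i$ with $F_i\ne\emptyset$. By the definition of a coreset, $C(f)\subseteq P_i$ for $f\in F_i$. Since $\sum_{j\ge0}2^{-j/2}\le4$, we have
\begin{equation}\label{eq:budget}
\sum_i\sum_{e\in P_i}\frac1{p_i(e)}\le4N .
\end{equation}

\paragraph{Spread systems.}
A \emph{system} $G$ is an indexed family $(g_f)_f$ of subsets of a finite set $P$, together with \emph{prices} $p(e)\ge1$ for $e\in P$. We call the indices $f$ \emph{edges}, and we say that $f$ \emph{meets} $A\subseteq P$ if $g_f\cap A\ne\emptyset$. Let $G(A)$ be the set of edges meeting $A$, and let $\deg(e)=|G(\{e\})|$. Put
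\[
d(e)=\max\Bigl\{1,\frac{\deg(e)}\lambda\Bigr\},\qquad a(e)=\frac1{p(e)d(e)},\qquad s(A)=\frac{|G(A)|}\lambda+p(A).
\]
We call $s(A)$ the \emph{mass} of $A$. Note that $|A|\le p(A)\le s(A)$.

\begin{definition}
The system $G$ is \emph{spread} if $a(g_f)\le1$ for every edge $f$.
\end{definition}

The first subroutine makes a weight class spread at the expense of a few hyperarcs.

\begin{lemma}\label{lem:trim}
A deterministic procedure $\Trim(i)$ computes a set $O_i\subseteq F_i$ with $|F_i\setminus O_i|\le\frac52\lambda\sum_{e\in P_i}1/p_i(e)$. There is a spread system $G_i=(g_f)_{f\in F_i}$ on $P_i$, with prices $20p_i$, such that:
\begin{enumerate}
\item $g_f\subseteq C(f)$ for all $f\in F_i$, with equality for $f\in O_i$;
\item the output of $\Trim(i)$ includes the list $G_i(\{e\})$ for every $e\in P_i$ with $s(\{e\})\le\ln N$.
\end{enumerate}
\end{lemma}

\paragraph{Linked sets.}
The well-connected sets of Section~\ref{sec:overview} are the following.

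\begin{definition}
Let $0<k\le\lambda$. A non-empty set $A\subseteq P$ is \emph{$k$-linked} if $|G(X)\cap G(A\setminus X)|\ge k/p(X)$ for every non-empty $X\subsetneq A$.
\end{definition}

Suppose that $A$ is not $k$-linked. Then it has a violating subset $X$ with $p(X)\le p(A)/2$, since the inequality remains violated when $X$ is replaced by a complement of smaller price. Split $A$ into the lexicographically first such $X$, called the \emph{cheap side}, and its complement. Continue in both parts. This ends with a partition $\Pi_k(A)$ of $A$ into $k$-linked sets. Its \emph{overlap vector} is
\[
\psi_k(A)=\sum_{X\in\Pi_k(A)}\one_{G(X)}-\one_{G(A)} .
\]

\begin{lemma}\label{lem:split}
In a spread system, every non-empty $A\subseteq P$ and every $0<k\le\lambda$ satisfy
\[
\sum_{X\in\Pi_k(A)}s(X)\le s(A)+\frac{2k}\lambda|A|\qquad\text{and}\qquad\|\psi_k(A)\|_2^2\le6k\,s(A).
\]
If $k\le1$, then $\psi_k(A)=0$.
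\end{lemma}

The second subroutine serves both to count linked sets and to find them.

\begin{lemma}\label{lem:grow}
There is a randomized procedure $\Grow(e_0)$ that, given a spread system and $e_0\in P$, outputs at most one set. For $0<k\le\lambda$, every $k$-linked set $A\ni e_0$ is output with probability at least $(k/\lambda)^{|A|}\exp(-6s(A))$.
\end{lemma}

\paragraph{Tests.}
Let $L=\lceil\log_4\lambda\rceil$ and $k_j=\lambda4^{-j}$ for $0\le j\le L$. Put
\[
D=64/\delta\qquad\text{and}\qquad c_0=(\delta/14)\ln N .
\]
A \emph{test} of class $i$ consists of a level $j\in\{0,\dots,L\}$ and a $k_j$-linked set $A$ of $G_i$. Its \emph{vector}, \emph{cost}, and \emph{threshold} are
\[
\varphi_{A,j}=\begin{cases}\one_{G_i(A)}&(j=0),\\ \psi_{k_{j-1}}(A)&(j\ge1),\end{cases}
\qquad c_{A,j}=(j+1)s(A),\qquad
\theta_{A,j}=\|\varphi_{A,j}\|_2\sqrt{2Dc_{A,j}} .
\]
A test is \emph{small} if its cost is at most $c_0$. Tests with zero vector play no role and are discarded.

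Let $G_i'$ be the restriction of $G_i$ to the pairs $e$ with $s(\{e\})\le c_0$. It is spread, and it is known explicitly by Lemma~\ref{lem:trim}. The set of a small test consists of such pairs. Linkedness, mass, and overlap vectors of a set depend only on the incidences of its own elements. Hence $G_i$ and $G_i'$ have the same small tests.

\paragraph{The iteration.}
Given signs $\sigma\in\{-1,0,1\}^F$, let $H^\sigma$ have the weights $(1+\sigma_f)z_f$, with hyperarcs of weight zero removed. For $f\in F_i$, put $y_f=\sigma_fz_f/2^i\in[-1,1]$.

We use two kinds of steps. $\Plain(H,\lambda)$ is the step of~\cite{OST23}. It computes a $\lambda$-coreset $K$, sets $\sigma=0$ on $K$, and chooses independent uniform signs $\pm1$ elsewhere. It returns $H^\sigma$ if this has at most $3m/4$ hyperarcs, and reports failure otherwise. The new step is Algorithm~\ref{alg:step}.

\begin{algorithm}[htb]
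\caption{$\Guarded(H,\lambda,\delta)$}\label{alg:step}
\begin{algorithmic}[1]
\State Compute a $\lambda$-coreset $K$
\For{each class $i$}
\State Compute $O_i$ and $G_i'$ by $\Trim(i)$
\State From each pair of $G_i'$, run $\Grow$ on $G_i'$ independently $\lceil5\exp(6c_0)\ln N\rceil$ times
\State $\mathcal{W}_i\gets$ the small tests $(A,j)$ such that $A$ was output \Comment{the watched tests}
\EndFor
\For{$\lceil12\ln N\rceil$ independent trials}
\State $\sigma\gets0$
\For{each class $i$ and each $f\in O_i$, one at a time}
\If{$|\langle y,\varphi_{A,j}\rangle|<\theta_{A,j}$ for all $(A,j)\in\mathcal{W}_i$ with $\varphi_{A,j}(f)\ne0$}
\State Choose $\sigma_f\in\{-1,1\}$ uniformly at random and update $y_f$
\EndIf
\EndFor
\If{$H^\sigma$ has at most $3m/4$ hyperarcs} \Return $H^\sigma$ \EndIf
\EndFor
\State Report failure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:onestep}
Let $2\le\lambda\le m/(80N)$. With probability $1-O(N^{-2})$, each of the two steps returns a $(10\beta/\sqrt\lambda)$-spectral sparsifier of $H$ with at most $3m/4$ hyperarcs. Here $\beta=\sqrt{2\ln N}$ for $\Plain$, and $\beta=O(\delta^{-1/2})$ for $\Guarded$.
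\end{lemma}

An error bound of this order for $\Plain$ is due to Liu and Zhang~\cite[Proposition~10]{LZ26}; we give a short direct proof. Algorithm~\ref{alg:main} uses plain steps as long as their error is affordable, and guarded steps afterwards. It stops if a step fails. In it, $C_0$ is a sufficiently large absolute constant. The cap on $\lambda$ is needed only for Theorem~\ref{thm:equiv}.

\begin{algorithm}[htb]
\caption{$\Sparsify(H,\eps,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\While{the current hypergraph $H=(V,F,z)$ has $|F|>C_0N/(\delta\eps^2)$}
\State $\lambda\gets\min\{\lfloor|F|/(80N)\rfloor,\ \lceil C_0n^3/\eps^2\rceil\}$
\If{$|F|>C_0N\ln N/\eps^2$}
\State $H\gets\Plain(H,\lambda)$
\Else
\State $H\gets\Guarded(H,\lambda,\delta)$
\EndIf
\EndWhile
\State \Return $H$
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Lemma~\ref{lem:onestep}}\label{sec:one}

We first reduce the error bound to a statement about single weight classes.

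\begin{lemma}\label{lem:classes}
Suppose that $\sigma$ vanishes on $K$ and that, for every class $i$ and every $S\subseteq P_i$,
\begin{equation}\label{eq:goal}
|y(F_i(S))|\le\beta\bigl(|F_i(S)|/\sqrt\lambda+\sqrt\lambda\,p_i(S)\bigr).
\end{equation}
Then $H^\sigma$ is a $(10\beta/\sqrt\lambda)$-spectral sparsifier of $H$.
\end{lemma}
\begin{proof}
Let $S\subseteq V\times V$. We have $F_i(S)=F_i(S\cap P_i)$, and the weight of $F(S)$ changes by $\sum_i2^iy(F_i(S))$. Clearly $\sum_i2^i|F_i(S)|\le2z(F(S))$. For the saturated pairs $e\in S$, the sets $K_e$ are disjoint subsets of $F(S)$ with $z(K_e)\ge\lambda2^{\topc(e)-1}$. Hence
\[
\sum_i2^ip_i(S\cap P_i)\le\sum_{e\in S\text{ saturated}}2^{\topc(e)}\sum_{j\ge0}2^{-j/2}\le\frac8\lambda\,z(F(S)).
\]
By~\eqref{eq:goal}, the change is at most $10\beta z(F(S))/\sqrt\lambda$ in absolute value. Apply Lemma~\ref{lem:layer}.
\end{proof}

We now prove Lemma~\ref{lem:onestep} from Lemmas~\ref{lem:trim}, \ref{lem:split}, and~\ref{lem:grow}. Their proofs follow in Sections~\ref{sec:trim}--\ref{sec:grow}.

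\begin{proof}[Proof of Lemma~\ref{lem:onestep} for $\Plain$]
At least $79m/80$ signs are independent and uniform, so the step fails with probability $\exp(-\Omega(m))=O(N^{-2})$. The square of the right-hand side of~\eqref{eq:goal} is at least $4\beta^2|F_i(S)|p_i(S)$. By Azuma's inequality, a fixed non-empty $S\subseteq P_i$ violates~\eqref{eq:goal} with probability at most $2N^{-4p_i(S)}$. Put $w_i=\sum_{e\in P_i}N^{-4p_i(e)}$. Since $N^{-4p}\le N^{-4}/p$ for $p\ge1$, inequality~\eqref{eq:budget} gives $\sum_iw_i\le4N^{-3}$. The probability of any violation is therefore at most $2\sum_i(\exp(w_i)-1)\le16N^{-3}$. Lemma~\ref{lem:classes} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestep} for $\Guarded$]
Fix systems $G_i$ as in Lemma~\ref{lem:trim}. They do not depend on the random choices of the step.

\emph{Counting tests.}
Let $(A,j)$ be a test of class $i$ and let $e\in A$. By Lemma~\ref{lem:grow} applied to $G_i$, $\Grow(e)$ outputs $A$ with probability at least $4^{-j|A|}\exp(-6s(A))\ge\exp(-6c_{A,j})$. For fixed $e$ and $j$, these probabilities sum to at most one. Also $c_{A,j}\ge(j+1)p_i(e)$. Summing over the tests of all classes, we get
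\begin{equation}\label{eq:kraft}
\sum_{(A,j)}\exp(-8c_{A,j})\le\sum_i\sum_{e\in P_i}\sum_{j\ge0}\exp\bigl(-2(j+1)p_i(e)\bigr)\le\sum_i\sum_{e\in P_i}\frac1{p_i(e)}\le4N .
\end{equation}
In particular, there are at most $4N\exp(8c_0)\le4N^2$ small tests. By Lemma~\ref{lem:grow} applied to $G_i'$, each of them is missed with probability at most $N^{-5}$. Thus all small tests are watched with probability at least $1-4N^{-3}$. We fix such an outcome and consider one trial.

\emph{Controlling the tests.}
Given the past, each sign is either zero or uniform. Hence $\langle y,\varphi_{A,j}\rangle$ evolves as a martingale whose step at $f$ is at most $|\varphi_{A,j}(f)|$ in absolute value. At the end of the trial, Azuma's inequality gives
\begin{equation}\label{eq:azuma}
\Pr\bigl[|\langle y,\varphi_{A,j}\rangle|\ge\theta_{A,j}\bigr]\le2\exp(-Dc_{A,j}).
\end{equation}
We have $(D-8)c_0\ge4\ln N$. By~\eqref{eq:kraft}, the sum of~\eqref{eq:azuma} over the tests that are not small is at most $8N^{-3}$. The sum of a watched test stops changing once it reaches its threshold, and its last step is at most $\|\varphi_{A,j}\|_2\le\theta_{A,j}$. So, with probability at least $1-8N^{-3}$,
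\begin{equation}\label{eq:tests}
|\langle y,\varphi_{A,j}\rangle|\le2\theta_{A,j}\qquad\text{for all tests }(A,j).
\end{equation}

\emph{The error.}
We show that~\eqref{eq:tests} implies~\eqref{eq:goal}. Let $\emptyset\ne S\subseteq P_i$. Define partitions of $S$ by
\[
\Acal_L=\Pi_{k_L}(S),\qquad\Acal_{j-1}=\bigcup_{A\in\Acal_j}\Pi_{k_{j-1}}(A)\quad(j=L,\dots,1).
\]
Every member of $\Acal_j$ is $k_j$-linked. Since $k_L\le1$, we have $\psi_{k_L}(S)=0$, and telescoping gives
\[
\one_{G_i(S)}=\sum_{A\in\Acal_0}\varphi_{A,0}-\sum_{j=1}^L\sum_{A\in\Acal_j}\varphi_{A,j}.
\]
By Lemma~\ref{lem:split}, for every $j$ we have
\[
\sum_{A\in\Acal_j}s(A)\le s(S)+2|S|\sum_{l\ge0}4^{-l}\le4s(S)
\qquad\text{and}\qquad\|\varphi_{A,j}\|_2^2\le24k_js(A).
\]
For $j=0$, the second bound holds because $|G_i(A)|\le\lambda s(A)$. It follows that $\theta_{A,j}\le\sqrt{48D\lambda(j+1)}\,2^{-j}s(A)$, and so
\[
|y(G_i(S))|\le8\sqrt{48D\lambda}\;s(S)\sum_{j\ge0}2^{-j}\sqrt{j+1}=O\bigl(\sqrt{\lambda/\delta}\bigr)\,s(S).
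\]
On $F_i$, the vector $y$ vanishes outside $O_i$, and $g_f=C(f)$ on $O_i$. Hence $y(F_i(S))=y(G_i(S))$. Moreover, $s(S)\le|F_i(S)|/\lambda+20p_i(S)$. This proves~\eqref{eq:goal} with $\beta=O(\delta^{-1/2})$.

\emph{The size.}
A hyperarc has sign zero for one of three reasons. It may lie in $K$, and $|K|\le\lambda N$. It may lie in some $F_i\setminus O_i$, and there are at most $10\lambda N$ of these by~\eqref{eq:budget}. Or it lies in the support of a watched test that reaches its threshold. Such a support has size at most $|G_i(A)|\le\lambda c_{A,j}$. By~\eqref{eq:azuma} and~\eqref{eq:kraft}, the expected number of hyperarcs of the third kind is at most
\[
\sum_{(A,j)}2\lambda c_{A,j}\exp(-Dc_{A,j})\le2\lambda\sum_{(A,j)}\exp(-8c_{A,j})\le8\lambda N .
\]
The expected number of zeros is thus at most $19\lambda N\le m/4$. Each sign has mean zero, so the expected number of signs $-1$ is at least $3m/8$. This number never exceeds $m$, so it is at least $m/4$ with probability at least $1/6$.

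Consequently, no trial returns with probability at most $(5/6)^{12\ln N}\le N^{-2}$. Some trial violates~\eqref{eq:tests} with probability $O(N^{-3}\log N)$. Lemma~\ref{lem:classes} finishes the proof.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:trim}}\label{sec:trim}

Let $\Lambda=64\ln(mN)$ and $U_i=\{e\in P_i:p_i(e)<N\}$. The other pairs of $P_i$ are called \emph{deep}. The procedure has two phases. It divides $U_i$ into \emph{heavy} and \emph{light} pairs, and it \emph{closes} some hyperarcs of $F_i$. At the start all hyperarcs are open, and $O_i$ is the set of those that are open at the end.

We define $G_i$ separately for the three kinds of pairs. The \emph{load} of a pair $e$ is $1/(p_i(e)d(e))$. We show that the loads in each $g_f$ sum to at most $19$, which makes $G_i$ spread for the prices $20p_i$.

\emph{Deep pairs.}
A deep pair stays in every hyperarc that contains it. These pairs contribute a load of at most $N\cdot(1/N)=1$ to each $g_f$.

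\emph{First phase.}
We build up shares $\pi(f,e)\ge0$, starting from zero. Only their row and column sums are stored. Initially every pair of $U_i$ is \emph{pending}. While there is a pending pair, perform the following round.
\begin{enumerate}
\item For each pending $e$, count the number $\nu(e)$ of open hyperarcs containing $e$. If $\nu(e)\le\lambda\Lambda$, then $e$ becomes light and is no longer pending. Otherwise put $\alpha(e)=\lambda/(p_i(e)\nu(e))$.
\item For each open $f$, let $\Gamma(f)$ be the sum of $\alpha(e)$ over the pending $e\in C(f)$. Increase $\pi(f,e)$ by $\alpha(e)/\max\{1,\Gamma(f)\}$ for each of these $e$.
\item Close every $f$ with $\sum_e\pi(f,e)\ge1$. Every pending $e$ with $\sum_f\pi(f,e)\ge\lambda/(2p_i(e))$ becomes heavy and is no longer pending.
\end{enumerate}
A round adds $\min\{1,\Gamma(f)\}$ to the row sum of an open $f$, and at most $\lambda/p_i(e)$ to the column sum of $e$. Thus all row sums are at most $2$, and the column sum of $e$ is at most $\frac32\lambda/p_i(e)$. It follows that at most $\frac32\lambda\sum_e1/p_i(e)$ hyperarcs are closed.

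Suppose that $e$ is still pending after a round. Then fewer than $\nu(e)/2$ of its open hyperarcs had $\Gamma(f)\le1$, since each of them gave it the share $\alpha(e)$. The others were closed. So $\nu(e)$ is more than halved, and there are $O(\log m)$ rounds.

For a heavy pair $e$, let $\bar\alpha(e)$ be the sum of its values $\alpha(e)$ over the rounds. These values at least double each time, so $\bar\alpha(e)\le2/(p_i(e)\Lambda)$. We have $\pi(f,e)\le\bar\alpha(e)$. Equality holds if $f$ contains $e$ and is open after the first phase, because then $\Gamma(f)<1$ in every round.

For the analysis only, put each heavy $e$ into $g_f$ independently with probability $\pi(f,e)/\bar\alpha(e)$. A hyperarc that is still open keeps all its heavy pairs. The expected degree of $e$ is at least $\lambda/(2p_i(e)\bar\alpha(e))\ge\lambda\Lambda/4$. The sum of $\bar\alpha(e)$ over the heavy $e\in g_f$ has mean at most $2$, and its terms are at most $2/\Lambda$. By the Chernoff bound, except with probability $2N\exp(-\Lambda/24)+2m\exp(-\Lambda/3)<1$, all heavy $e$ and all $f$ satisfy
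\[
\deg(e)\ge\frac\lambda{4p_i(e)\bar\alpha(e)}\ge\frac{\lambda\Lambda}8\qquad\text{and}\qquad\sum_{e'\in g_f\text{ heavy}}\bar\alpha(e')\le4 .
\]
Fix such an outcome. The load of a heavy pair $e$ is at most $4\bar\alpha(e)$, so heavy pairs contribute at most $16$ to each $g_f$.

\emph{Second phase.}
For each light pair, list the at most $\lambda\Lambda$ open hyperarcs containing it. Then process the light pairs one at a time. Put the current pair $e$ into $g_f$ exactly for the hyperarcs $f$ that contain it and are open at this moment. This determines $\deg(e)$ and the load of $e$. Close every $f$ for which the loads of the light pairs in $g_f$ now sum to at least $1$.

Each load is at most $1$, so light pairs contribute at most $2$ to each $g_f$. The pair $e$ distributes a total load of $\deg(e)/(p_i(e)d(e))\le\lambda/p_i(e)$. Hence at most $\lambda\sum_e1/p_i(e)$ further hyperarcs are closed.

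The loads in each $g_f$ sum to at most $1+16+2=19$, and a hyperarc that is never closed keeps all its pairs. Finally, a deep pair has mass at least $20N$ and a heavy pair has mass at least $\Lambda/8$. Both exceed $\ln N$. So every pair of mass at most $\ln N$ is light, and its list was computed in the second phase. \qed

\subsubsection{Proof of Lemma~\ref{lem:split}}

When a set is split into $Y$ and $Y'$, call $G(Y)\cap G(Y')$ the \emph{cut} of the split. For $X\in\Pi_k(A)$, let $B(X)$ be the set of edges of $G(X)$ that lie in the cut of some split whose cheap side contains $X$. A split with cheap side $Y$ has a cut of size less than $k/p(Y)$. The cheap sides containing $X$ are nested, and their prices decrease by a factor of at least two each time. Therefore
\[
|B(X)|\le2k/p(X).
\]
If $k\le1$, then all cuts are empty, and so are all sets $B(X)$.

Write $\psi=\psi_k(A)$. Suppose that $f$ meets two parts $X$ and $X'$. Then $f$ is in the cut of the split that separates them, so $f\in B(X)$ or $f\in B(X')$. Thus $f\in B(X)$ for all but at most one of the parts $X$ that it meets, and
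\[
0\le\psi(f)\le|\{X:f\in B(X)\}| .
\]
This proves the claim for $k\le1$. It also gives $\|\psi\|_1\le2k|A|$, and hence
\[
\sum_Xs(X)=s(A)+\|\psi\|_1/\lambda\le s(A)+2k|A|/\lambda\le3s(A).
\]

Fix $f$. For each $X$ with $f\in B(X)$, choose $e_X\in X\cap g_f$. These elements are distinct, so $\sum_Xa(e_X)\le1$. Also $1/a(e_X)=p(e_X)d(e_X)\le p(X)s(X)$. By the Cauchy--Schwarz inequality, $\psi(f)^2\le\sum_{X:f\in B(X)}p(X)s(X)$. Summing over $f$ gives
\[
\|\psi\|_2^2\le\sum_X|B(X)|\,p(X)s(X)\le2k\sum_Xs(X)\le6k\,s(A).
\]
This proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:grow}}\label{sec:grow}

A set $R\subseteq G(A)$ is a \emph{connector} of $A$ if $|R|<|A|$ and, for every non-empty $X\subsetneq A$, some edge of $R$ meets both $X$ and $A\setminus X$. We first show that a linked set has many connectors.

\begin{lemma}\label{lem:conn}
If $A$ is $k$-linked, then $\sum_R\lambda^{-|R|}\ge(k/\lambda)^{|A|}\exp(-2p(A))$, where $R$ runs over the connectors of $A$.
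\end{lemma}
\begin{proof}
Put $q=|A|$ and $\kappa=k/(2p(A))$. Let $\Pcal$ be a partition of $A$ into $l$ parts, and let $\mu_f$ be the number of parts that $f$ meets. We say that $f$ \emph{crosses} $\Pcal$ if $\mu_f\ge2$. In that case, let $\Pcal/f$ be obtained by merging these parts. For $l\ge2$, linkedness and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:rate}
\sum_{f\text{ crossing}}(\mu_f-1)\ge\frac12\sum_{X\in\Pcal}|G(X)\cap G(A\setminus X)|\ge\frac k2\sum_{X\in\Pcal}\frac1{p(X)}\ge\kappa l^2 .
\end{equation}

Consider the sequences $(f_1,\dots,f_u)$ that merge $\Pcal$ into a single part, each edge crossing the partition left by its predecessors. Let $W_\Pcal(\xi)$ be the sum of $\xi^u/u!$ over these sequences. Then $W_\Pcal=1$ if $l=1$. If $l\ge2$, then $W_\Pcal(0)=0$ and $W_\Pcal'=\sum_{f\text{ crossing}}W_{\Pcal/f}$.

We claim that $W_\Pcal(\xi)\ge b_l(\xi):=l!\,(\kappa\xi)^{l-1}$ for $0\le\xi\le1/\lambda$, and we prove this by induction on $l$. In this range, $b_j=j\kappa\xi\,b_{j-1}\le b_{j-1}/2$ for $2\le j\le q$, because $q\le p(A)$ and $k\le\lambda$. Hence $b_{l-j}\ge2^{j-1}b_{l-1}\ge j\,b_{l-1}$ for $1\le j<l$. The partition $\Pcal/f$ has $l-(\mu_f-1)$ parts. By the induction hypothesis and~\eqref{eq:rate},
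\[
W_\Pcal'\ge\sum_{f\text{ crossing}}(\mu_f-1)\,b_{l-1}\ge\kappa l^2b_{l-1}\ge\kappa l(l-1)b_{l-1}=b_l' .
\]
Integrating proves the claim.

Now take the partition into singletons and $\xi=1/\lambda$. The edges of each sequence are distinct and form a connector, and a connector $R$ arises from at most $|R|!$ sequences. Therefore
\[
\sum_R\lambda^{-|R|}\ge b_q(1/\lambda)\ge\Bigl(\frac k\lambda\Bigr)^q\frac{q!}{(2p(A))^q}\ge\Bigl(\frac k\lambda\Bigr)^q\exp(-2p(A)). \qedhere
\]
\end{proof}

We now define $\Grow(e_0)$. It maintains a set $T$, initially $\{e_0\}$. Each edge is \emph{marked} independently with probability $1/\lambda$; its coin is tossed when it first enters $G(T)$. An element $e\notin T$ is \emph{attached} if $\deg(e)\ge\lambda$ and at least half of its edges lie in $G(T)$. The procedure repeatedly applies the first applicable rule below, breaking ties in a fixed order.
\begin{description}
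\item[(G1)] If some attached element $e$ has not been examined yet, examine it: add it to $T$ with probability $1/(2p(e))$.
\item[(G2)] If some marked edge $f\in G(T)$ is not \emph{finished}, declare it finished with probability $1/2$. Otherwise pick $e\in g_f\setminus T$ with probability $a(e)$ and add it to $T$. With the leftover probability, stop without output.
\item[(G3)] Output $T$ and stop.
\end{description}
Rule (G2) is well defined because the system is spread.

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
Put $w=|G(A)|/\lambda$ and fix a connector $R$ of $A$. We use the inequality $1-\xi\ge\exp(-2\xi)$ for $0\le\xi\le1/2$. The marked edges in $G(A)$ are exactly those of $R$ with probability at least $\lambda^{-|R|}\exp(-2w)$. Condition on this event.

Consider the following run. Rule (G1) adds the examined element if and only if it is in $A$. Rule (G2) adds the first element of $(g_f\cap A)\setminus T$, and finishes $f$ if there is none. Then $T\subseteq A$ throughout. When the run ends, no edge of $R$ meets both $T$ and $A\setminus T$, so the output is $A$. We bound the probability of this run from below.

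An examined element $e$ has $a(e)\deg(e)=\lambda/p(e)$, and at least half of its edges lie in $G(A)$. Hence
\[
\sum_{e\text{ examined}}\frac\lambda{2p(e)}\le\sum_{f\in G(A)}a(g_f)\le\lambda w .
\]
So the rejections in (G1) together have probability at least $\exp(-2w)$.

Adding $e$ has probability $1/(2p(e))$ in (G1) and $1/(2p(e)d(e))$ in (G2). An element added in (G2) is not attached, since otherwise (G1) would have added it before. So either $d(e)=1$, or more than $\deg(e)/2=\lambda d(e)/2$ new edges enter $G(T)$ with it. Thus the sum of $\ln d(e)$ over the elements added in (G2) is at most $2w$. Finally, finishing the edges of $R$ has probability $2^{-|R|}\ge2^{-|A|}$.

The run therefore has conditional probability at least
\[
\exp(-4w)\prod_{e\in A}\frac1{4p(e)}\ge\exp(-4w-2p(A)).
\]
The conditioning events for different $R$ are disjoint. Summing over $R$ and using Lemma~\ref{lem:conn}, we see that $A$ is output with probability at least
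\[
(k/\lambda)^{|A|}\exp(-6w-4p(A))\ge(k/\lambda)^{|A|}\exp(-6s(A)). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:thm}

Let $m_\ell$ and $\lambda_\ell$ be the values of $|F|$ and $\lambda$ in iteration $\ell$ of Algorithm~\ref{alg:main}. For large $C_0$ we have $2\le\lambda_\ell\le m_\ell/(80N)$, so Lemma~\ref{lem:onestep} applies. Every step that returns has $m_{\ell+1}\le\frac34m_\ell$. Since $m\le4^n$, there are $O(n)$ iterations. With probability $1-O(n/N^2)\ge1-O(1/n)$, the conclusion of Lemma~\ref{lem:onestep} holds in all of them. Assume this. Then the output has at most $C_0n^2/(\delta\eps^2)$ hyperarcs.

Let $\eps_\ell=10\beta/\sqrt{\lambda_\ell}$ be the error of iteration $\ell$. We distinguish three kinds of iterations.
\begin{itemize}
\item Plain steps with $\lambda_\ell=\lceil C_0n^3/\eps^2\rceil$. There are $O(n)$ of them, and each has $\eps_\ell=O(\eps\sqrt{\ln N/(C_0n^3)})$.
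\item Other plain steps. Here $\lambda_\ell\ge m_\ell/(160N)$, so $\eps_\ell=O(\sqrt{N\ln N/m_\ell})$, and $m_\ell>C_0N\ln N/\eps^2$.
\item Guarded steps. Here $m_\ell\le C_0N\ln N/\eps^2$, so the cap is inactive. Thus $\eps_\ell=O(\sqrt{N/(\delta m_\ell)})$, and $m_\ell>C_0N/(\delta\eps^2)$.
\end{itemize}
The numbers $m_\ell$ decrease geometrically, so the errors of each kind sum to $O(\eps/\sqrt{C_0})$. For large $C_0$ we get $\sum_\ell\eps_\ell\le\eps/2$. Then $\prod_\ell(1-\eps_\ell)\ge1-\eps$ and $\prod_\ell(1+\eps_\ell)\le\exp(\eps/2)\le1+\eps$. Hence the output is an $\eps$-spectral sparsifier. The running time is bounded next. \qed

\subsection{Total Time Complexity}\label{sec:time}

\begin{lemma}\label{lem:time}
If $m\le\poly(n/\eps)$ and $2\le\lambda\le m/(80N)$, then $\Guarded(H,\lambda,\delta)$ can be implemented in $\Otl(m(\tau+n^\delta))$ time.
\end{lemma}
\begin{proof}
The coreset takes $O(m\tau)$ time by Lemma~\ref{lem:coreset}. A pair lies in $U_i$ only if $0\le\topc(e)-i<2\log_2N$. Hence $\sum_i|U_i|=O(N\log N)$, and the sets $F_i$ and $U_i$ are found by sorting.

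\emph{Trimming.}
Apart from $\Otl(|F_i|+\lambda|U_i|)$ operations, $\Trim(i)$ consists of $O(\log m)$ tasks of the following forms, for given weights $w$.
\begin{enumerate}
\item[(i)] For every $e\in U_i$, sum $w_f$ over the $f\in F_i$ that contain $e$.
\item[(ii)] For every $f\in F_i$, sum $w_e$ over $e\in C(f)\cap U_i$.
\item[(iii)] For every light pair, list the open hyperarcs that contain it.
\end{enumerate}
If $\tau=r^2$, we enumerate the sets $C(f)$. A task then takes $O(|F_i|r^2+|U_i|)$ time, which sums to $\Otl(m\tau)$.

Let $\tau=n^{\omega-1}$. We store all tails and heads as $0/1$ vectors, in $O(mn)$ time. If $|F_i|<n$, we compare every hyperarc of $F_i$ with every pair of $U_i$. Over all such classes, this takes $\Otl(nN)\le\Otl(mn)$ time. If $|F_i|\ge n$, we cut $F_i$ into at most $2|F_i|/n$ blocks of at most $n$ hyperarcs. Let the rows of $M_t$ and $M_h$ be the tails and heads in a block. The block contributes $M_t^\top\operatorname{diag}(w)M_h$ to task~(i). For task~(ii), regard $w$ as an $n\times n$ matrix that vanishes outside $U_i$. We compute $M_tw$ and take the inner products of its rows with those of $M_h$. For task~(iii), we count the open hyperarcs of the block that contain each pair, as in task~(i). We scan the block for a light pair only if its count is positive. A scan takes $O(n)$ time and finds at least one of the at most $\lambda\Lambda\sum_i|U_i|=\Otl(m)$ entries to be listed. The total is $\Otl((m/n)n^\omega+mn)=\Otl(m\tau)$.

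\emph{Finding the tests.}
We abandon a run of $\Grow$ as soon as $s(T)>c_0$. Since mass is monotone, this does not affect the small tests that are found. In $G_i'$, every element has $\deg(e)\le\lambda c_0$ and $a(e)\ge c_0^{-2}$, so every edge has at most $c_0^2$ elements. A run sees at most $2\lambda c_0$ edges. Keeping a counter for each element of these edges, it takes $\Otl(\lambda)$ time.

An output $A$ has at most $c_0$ elements, and only levels $j<c_0$ can give small tests. By enumerating subsets of $A$, we check linkedness and compute the vectors $\varphi_{A,j}$ in $\Otl(2^{c_0}\lambda)$ time. There are at most $\sum_i|U_i|$ starting pairs. The total time is therefore $\Otl(\lambda N\exp(7c_0))=\Otl(mn^\delta)$.

\emph{Choosing the signs.}
The last bound also covers the total support size of the watched tests. We maintain their running sums, so a trial takes $\Otl(mn^\delta)$ time.
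\end{proof}

By Lemma~\ref{lem:coreset}, a plain step takes $O(m_\ell\tau)$ time, and $\sum_\ell m_\ell\le4m$. Guarded steps are applied only when $m_\ell\le C_0N\ln N/\eps^2$. By Lemma~\ref{lem:time}, they take $\Otl((\tau+n^\delta)n^2/\eps^2)$ time together. This is the running time stated in Theorem~\ref{thm:main}.

\section{Lower Bounds on Sparsification of Directed Hypergraphs}

\subsection{Proof of Theorem~\ref{thm:equiv}}

\begin{proof}[Proof of part (b)]
Let $F$ be a set of hyperarcs on $V$. Take two disjoint copies $U$ and $W$ of $V$. Place all tails in $U$ and all heads in $W$, and give every hyperarc weight one. For $u\in U$ and $v\in W$, the energy of the indicator vector of $\{u\}\cup(W\setminus\{v\})$ is the total weight of the hyperarcs containing $(u,v)$. So the hyperarc set $\tilde F$ of any $\frac12$-cut sparsifier satisfies $C(\tilde F)=C(F)$. Since $|\tilde F|\le\poly(n)$, we can compute $C(\tilde F)$ directly in $\poly(n)$ time.
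\end{proof}

The other direction shows that this reduction accounts for essentially the whole cost.

\begin{proof}[Proof of part (a)]
Run Algorithm~\ref{alg:main} with $\delta=1$. The guarded steps take $\poly(n/\eps)$ time. For a plain step on $m_\ell$ hyperarcs, we implement the greedy scan of Lemma~\ref{lem:coreset} as follows.

Sort the hyperarcs by weight, and cut the list into at most $J=\lambda N^2$ blocks of at most $\lceil m_\ell/J\rceil$ hyperarcs. For each block $B$ in turn, compute $C(B)$ with the assumed algorithm. If $C(B)$ has no unsaturated pair, skip the block. Otherwise scan it directly, at cost $O(N)$ per hyperarc. A scanned block adds at least one hyperarc to the coreset, so at most $\lambda N$ blocks are scanned. The scans cost $O(\lambda N^2\lceil m_\ell/J\rceil)=O(m_\ell+J)$ in total.

The step thus takes $O(m_\ell(\rho+\log m))+J\poly(n)$ time. By the cap on $\lambda$, we have $J\le\poly(n/\eps)$. Summing over the $O(n)$ steps gives the claimed time. The analysis in Section~\ref{sec:thm} is valid for any coreset, so the size and the success probability are unchanged.
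\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rect}]
The bound with $r^2$ is contained in Theorem~\ref{thm:main}. For the other bound, let $k=\lceil1/\gamma\rceil$ and cut $F$ into blocks of at most $n^k$ hyperarcs. By Proposition~\ref{prop:mm}, $C(F)$ can be computed in $O(\lceil m/n^k\rceil n^{k+1+\gamma})=O(mn^{1+\gamma})+\poly(n)$ time. Apply Theorem~\ref{thm:equiv}(a) and use $\log m=O(n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $U$ and $W$ be disjoint sets of size $n$. Take all hyperarcs $(\{u,u'\},\{v\})$ with distinct $u,u'\in U$ and $v\in W$, each of weight one. Fix an $\eps$-cut sparsifier and a vertex $v\in W$. The tails of its hyperarcs with head $\{v\}$ form a weighted graph on $U$. Let $M$ be its weighted adjacency matrix, let $d_u$ be the number of edges at $u$, and let $\bar d$ be the average of the $d_u$. It suffices to show $\bar d=\Omega(\eps^{-2})$.

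Consider the indicator vector of $X\cup(W\setminus\{v\})$ for $X\subseteq U$. It shows that the weight of the edges meeting $X$ is within a factor $1\pm\eps$ of its value in the complete graph. Let $B$ be $M$ minus the adjacency matrix of the complete graph. Comparing $X=U$ with $X=U\setminus Y$ gives $|\one_Y^\top B\one_Y|\le2\eps n^2$ for every $Y\subseteq U$. Hence $|\one_Y^\top B\one_Z|\le3\eps n^2$ for disjoint $Y$ and $Z$. Grouping the vertices outside $Z$ by sign, we obtain
\[
\sum_{u\notin Z}|(B\one_Z)_u|\le6\eps n^2 .
\]

Choose $Z\subseteq U$ uniformly at random. Since $B_{uu}=0$, the event $u\notin Z$ is independent of $(B\one_Z)_u$. By symmetrization and Khintchine's inequality, $\mathbb{E}|(B\one_Z)_u|\ge\|B_u\|_2/(2\sqrt2)$, where $B_u$ is row $u$ of $B$. Therefore $\sum_u\|B_u\|_2\le34\eps n^2$.

On the other hand, row $u$ of $M$ has $d_u$ nonzero entries, whose sum is at least $(1-\eps)(n-1)\ge n/4$. So $\|B_u\|_2\ge n/(4\sqrt{d_u})-\sqrt n$. By convexity and $\eps\ge n^{-1/2}$,
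\[
\frac{n^2}{4\sqrt{\bar d}}\le34\eps n^2+n^{3/2}\le35\eps n^2 .
\]
Thus $\bar d\ge(140\eps)^{-2}$. Summing over $v\in W$ gives $\Omega(n^2/\eps^2)$ hyperarcs. \qed

\end{document}
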